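# Adding Action Dependencies without Adding Local Optima: Characterization and Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent reinforcement learning (MARL), action-dependent policy iteration converges to a policy that is locally optimal with respect to an action dependency graph (ADG). This notion has been described as stronger than Nash equilibrium, and as stricter for denser graphs. For the joint policies that the agents actually execute, we show that both statements can fail, and we determine exactly when they hold. Our main theorem gives a necessary and sufficient condition, involving at most four agents at a time, for the local optima of one ADG to be local optima of another in every problem. Whenever the condition fails, the change of graph creates a suboptimal local optimum in a polymatrix game that had none. In particular, an ADG refines Nash equilibrium exactly when the children of every agent form a clique. The least in-degree that combines this guarantee with global optimality on a coordination graph (CG) equals the bandwidth of the CG, although treewidth suffices for optimality alone. Finally, every way of selecting local optima that is monotone in the graph is NP-hard to compute, even on a star.

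## 1 INTRODUCTION

Cooperative agents that improve their policies one at a time can stop at a poor Nash equilibrium. One remedy is to let each agent observe the actions of some of its predecessors. Ding et al. [2026] record these observations in an ADG $G$, and prove that their policy iteration algorithm converges to a *$G$-locally optimal* policy. When $G$ is compatible with the CG of the problem, this policy is globally optimal.

In applications the CG is often approximate or learned, so compatibility cannot be assumed. The case for action dependence then rests on a weaker expectation: additional dependencies should remove local optima without creating new ones. Ding et al. express this expectation informally in two ways. They present local optimality as a refinement of the Nash equilibria that trap independent policies, and they remark that its defining condition tightens as edges are added.

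This suggests a basic question. *For which pairs of ADGs $G$ and $H$ is every $H$-locally optimal joint policy also $G$-locally optimal?* Inclusion of edge sets is not enough. A new edge changes how the team reacts to a deviation, and a poor reaction can hide a good joint action. We answer the question for all pairs. Our answer corrects the informal statements above and leaves the formal theorems of Ding et al. intact.

We make three contributions.

(i) We characterize when one ADG refines another (Theorem 4.2). This identifies the ADGs that refine Nash equilibrium. It also shows that almost every ADG refines only itself.

(ii) We prove that an ADG that is optimal for a CG, and that still guarantees a Nash equilibrium when the CG omits one interaction, needs in-degree at least the bandwidth of the CG. This bound is attained (Theorem 5.1).

(iii) We give a tight guarantee that does improve with every edge (Proposition 5.2), and we prove that restoring monotonicity of the solution set is NP-hard (Theorem 5.3).

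## 2 RELATED WORK

**Action-dependent policy.** Bertsekas [2021] shows that agent-by-agent policy iteration reaches an agent-by-agent optimal, or Nash, policy. Chen and Zhang [2023] study policy gradient for Bayesian network policies. Their equilibria belong to a game whose strategies are conditional policies, so that game changes with the graph. The closest work is Ding et al. [2025, 2026], which introduces local optimality and gives sufficient conditions for it to be global. Gupta et al. [2026] and Liu et al. [2026] analyze what dependent policies can represent. To our knowledge, the local optima of two arbitrary ADGs have not been compared before.

**Comparison of information structures.** Ordering observation structures by their effect in all decision problems goes back to Blackwell [1953]. With several decision makers, more information can hurt. Acemoglu et al. [2018] characterize the road networks on which it can, and Galperti and Perego [2025] compare networks along which private signals spread. The observations in our setting are actions, which the policies themselves generate.

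**Local optimality in teams.** Lauritzen and Nilsson [2001] give a graphical condition under which single policy updating solves an influence diagram. Anagnostides et al. [2025] compute equilibrium refinements in potential games by symbolic best-response dynamics. We borrow two ideas. The lexicographic order in Appendix A extends the order on sets of agents in the convergence proof of Ding et al. [2026, Definition B.3]. Deterring a deviation with a bad continuation equilibrium, as in Section 4.2, is a standard device in repeated games [Benoît and Krishna, 1985].

## 3 PRELIMINARY

We work with finite discounted multi-agent Markov decision processes (MAMDPs) with a common reward. The agents $\mathcal N=\{1,\dots,n\}$ have fixed action sets $\mathcal A_i=\{0,\dots,q_i-1\}$ with $q_i\ge2$, and $\mathcal A=\prod_i\mathcal A_i$. Policies are deterministic, and $Q^\pi$ is the state-action value function of $\pi$.

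A *game* is a function $f:\mathcal A\to\mathbb R$, that is, an MAMDP with one state and discount zero. An undirected graph $G_c$ is a CG of $f$ if $f$ is a sum of terms that each depend on one agent or on the two ends of an edge of $G_c$. A game that has a CG is a *polymatrix game*.

### 3.1 LOCAL OPTIMALITY

Following Ding et al. [2026], agents act in index order, and an ADG is a directed graph $G$ on $\mathcal N$ whose edges $j\to i$ satisfy $j<i$. Let $N_G(i)$ be the parent set of $i$. A *context* of $i$ is an assignment $c$ of actions to $N_G(i)$. A *$G$-policy* $\pi$ has one *entry* $\pi_i(c)\in\mathcal A_i$ for each agent and context.

The *rollout* $R_\pi(i,c)$ is the joint action obtained by forcing the parents of $i$ to play $c$ while all other agents follow $\pi$. In $R_\pi(i,c,b)$, agent $i$ is also forced to play $b$. The *outcome* of $\pi$ is the joint action obtained when nobody is forced.

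**Definition 3.1** (Local Optimality; Ding et al., 2026, Definition 4.2). A $G$-policy $\pi$ is $G$-locally optimal for $f$ if

$$f(R_\pi(i,c))\ge f(R_\pi(i,c,b))\qquad\text{for all } i,c,b. \tag{1}$$

In an MAMDP, a policy has one such table per state $s$, and (1) is required for each $f=Q^\pi(s,\cdot)$.

We use the following special case of their optimality theorem.

**Theorem 3.2** (Ding et al., 2026, Theorem 4.4). *Suppose that every parent set of $G$ is a clique, that the ends of every edge of $G_c$ are adjacent in $G$, and that $G_c$ is a CG of $Q^\pi(s,\cdot)$ for all $s$. If $\pi$ is $G$-locally optimal, then it is globally optimal.*

For a suitable order of the agents, some such $G$ has maximum in-degree equal to the treewidth of $G_c$.

### 3.2 NOTATIONS

Let $O_G(f)$ be the set of outcomes of $G$-locally optimal policies. For the empty ADG, this is the set of pure Nash equilibria. A *trap under $G$* is a member of $O_G(f)$ that does not maximize $f$.

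We write $\mathrm{Ch}_G(j)$ for the children of $j$, $G[U]$ for an induced subgraph, and $\pi_i(x)$ for $\pi_i(x_{N_G(i)})$. Adjacency and cliques ignore directions. When $G\subseteq H$, an edge of $H$ outside $G$ is *new*. The *window graph* $B_w$ has an edge $j\to k$ exactly when $0<k-j\le w$.

## 4 ADG WITH REFINEMENT GUARANTEE

### 4.1 REFINEMENT

Policies for different ADGs take different inputs, so we compare the maps from states to joint actions that they induce.

**Definition 4.1** (Refinement). $H$ *refines* $G$ if, in every MAMDP, each joint policy induced by an $H$-locally optimal policy is also induced by a $G$-locally optimal policy.

Equivalently, $O_H(f)\subseteq O_G(f)$ for every game $f$. This inclusion is necessary because games are MAMDPs. It is sufficient because $Q^\pi$ depends only on the induced joint policy, so at each state we can replace the table by a $G$-locally optimal one with the same outcome.

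### 4.2 A POLYMATRIX GAME

Consider three agents with binary actions and payoff

$$g=x_1-7x_2-x_3+2x_1x_2-4x_1x_3+6x_2x_3. \tag{2}$$

| $x_2x_3$ | 00 | 10 | 01 | 11 |
|---|---|---|---|---|
| $x_1=0$ | 0 | −7 | −1 | −2 |
| $x_1=1$ | 1 | −4 | −4 | −3 |

The only Nash equilibrium is the optimum $(1,0,0)$. Independent agent-by-agent policy iteration therefore succeeds from every start.

Now let agents 2 and 3 observe agent 1 but not each other. Suppose that agent 1 plays 0 and both followers copy it. The followers are in equilibrium in each row, and a deviation by agent 1 earns $-3$. Hence $(0,0,0)$ is a trap that is not even a Nash equilibrium. Algorithm 1 of Ding et al. [2026] reaches this policy in one sweep from the constant policy $(0,1,1)$.

### 4.3 REFINEMENT GUARANTEE

**Theorem 4.2** (Characterization of Refinement, proof in Appendices B and C). *For ADGs $G$ and $H$, the following are equivalent.*

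*(a) $H$ refines $G$.*

*(b) Every polymatrix game with no trap under $G$ has no trap under $H$.*

*(c) $G\subseteq H$, and for each new edge $j\to k$, every $u\in\mathrm{Ch}_H(j)$ with $u\le k$ is adjacent in $H$ to all other members of $\mathrm{Ch}_H(j)\cup N_G(j)$.*

*Proof Sketch.* Clearly (a) implies (b). If (c) fails, it fails in one of five configurations on at most four agents, and we give a polymatrix game for each.

For (c) ⇒ (a), we must turn an $H$-locally optimal policy $\sigma$ into a $G$-locally optimal one. Deleting inputs changes what agents expect of one another, so some entries must be optimized again. Under (c), the effect of a deviation by $j$ can be confined to a clique $K(j)$, outside which everyone still imitates $\sigma$. We maximize a lexicographic potential over the policies with this property. An improving step may destroy the property, but we show that it can be restored without losing the gain. The maximizer is therefore locally optimal, and it has the same outcome as $\sigma$. □

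Taking $G$ to be empty settles the comparison with independent policies.

**Corollary 4.3** (Refinement of Nash Equilibrium). *All $H$-locally optimal policies induce agent-by-agent optimal joint policies, in every MAMDP, if and only if $\mathrm{Ch}_H(j)$ is a clique for every $j$.*

Theorem 3.2 asks that *parents* form cliques, while Corollary 4.3 asks the same of *children*. The next corollary describes how restrictive refinement is in general.

**Corollary 4.4** (Structure of Refinement, proof in Appendix D).

*(i) For any ADGs $G\subseteq F$, there is a unique smallest $H\supseteq F$ that refines $G$. It can be computed in polynomial time.*

*(ii) Let $w\ge1$. If $H$ refines $B_w$ and gives agent $k$ a new parent, then $\{1,\dots,k\}$ is a clique of $H$.*

*(iii) A uniformly random ADG refines no ADG other than itself with probability at least $1-\binom n2(3/4)^{n-2}$.*

Thus every window graph refines Nash equilibrium. Yet widening a nonempty window creates traps in some trap-free game, unless the wider window is fully auto-regressive.

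## 5 COST OF REFINEMENT

### 5.1 OPTIMALITY WITH A NASH GUARANTEE

A designer with an approximate CG would like global optimality if the CG is right, and at least the guarantee of independent learning if it is wrong. The *bandwidth* $\mathrm{bw}(G_c)$ is the least $w$ for which the agents can be ordered with the ends of every CG edge at most $w$ positions apart.

**Theorem 5.1** (Bandwidth, proof in Appendix D). *Fix $G_c$. Consider all orders of the agents and all ADGs $H$ such that:*

*(i) no game with CG $G_c$ has a trap under $H$;*

*(ii) $O_H(f)$ contains only Nash equilibria whenever $f$ has a CG obtained from $G_c$ by adding at most one edge.*

*The least possible maximum in-degree of $H$ is $\mathrm{bw}(G_c)$. It is attained by a window graph, which refines Nash equilibrium in all MAMDPs.*

On a tree, one parent per agent suffices for (i). Adding (ii) raises the in-degree to $\lfloor n/2\rfloor$ on a star. On a complete binary tree it becomes $\Omega(n/\log n)$, because the bandwidth of a connected graph is at least $n-1$ divided by its diameter. Minimizing it is NP-hard even for trees of maximum degree three [Garey et al., 1978].

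On square grids the guarantee is cheap. The $3\times3$ traffic ADG of Ding et al. [2026, Table 8] violates the condition of Corollary 4.3, because vertices 6 and 8 are nonadjacent children of vertex 5. Adding $6\to8$ turns it into $B_3$, which has the same maximum in-degree.

### 5.2 MONOTONE GUARANTEES

Extra edges always help in one sense: they increase the *number* of joint actions that a local optimum must match. Define

$$C(G)=\sum_{K\text{ a clique of }G}\ \prod_{i\in K}(q_i-1),$$

including the empty clique. This number strictly increases with every added edge.

**Proposition 5.2** (Worst-Case Rank, proof in Appendix D). *Every $a\in O_G(f)$ satisfies $f(a)\ge f(x)$ for at least $C(G)$ joint actions $x$. For every $G$, the count is exactly $C(G)$ for some $f$ and some $a\in O_G(f)$.*

Which joint actions these are depends on the policy, so the count can grow while refinement fails.

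One could instead change the algorithm. Nash equilibrium alone is easy to enforce in a game: whenever the final outcome has a profitable unilateral deviation, restart from the constant policy at the better joint action. Full monotonicity is much harder.

A *monotone selection* assigns to each $f$ and $G$ a nonempty set $S_G(f)\subseteq O_G(f)$, such that $S_H(f)\subseteq S_G(f)$ whenever $G\subseteq H$. One exists, since the outcomes for the complete ADG belong to every $O_G(f)$ by Theorem 4.2.

**Theorem 5.3** (Hardness of Monotone Selection, proof in Appendix D). *For every monotone selection, computing a member of $S_H(f)$ is NP-hard, even for polymatrix games with binary actions and the star $H=\{1\to v:v>1\}$.*

## 6 CONCLUSION

We determined when a change of ADG is guaranteed to create no new local optima. The criterion corrects the view that local optimality always strengthens Nash equilibrium, and it identifies bandwidth as the in-degree needed to combine that guarantee with global optimality. Our comparison concerns deterministic policies with a common generation order, and it ranges over all games. Comparing ADGs with different orders, or only on games with a given CG, remains open.

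## References

D. Acemoglu, A. Makhdoumi, A. Malekian, and A. Ozdaglar. Informational Braess' paradox: The effect of information on traffic congestion. *Operations Research*, 66(4), 2018.

I. Anagnostides, M.-F. Balcan, K. Fragkia, T. Sandholm, E. Tewolde, and B. H. Zhang. The complexity of equilibrium refinements in potential games. arXiv:2511.03968, 2025.

J.-P. Benoît and V. Krishna. Finitely repeated games. *Econometrica*, 53(4), 1985.

D. Bertsekas. Multiagent reinforcement learning: Rollout and policy iteration. *IEEE/CAA Journal of Automatica Sinica*, 8(2), 2021.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2), 1953.

D. Chen and Q. Zhang. Context-aware Bayesian network actor-critic methods for cooperative multi-agent reinforcement learning. In *ICML*, 2023.

J. Ding, J. Tang, and G. Jing. Action dependency graphs for globally optimal coordinated reinforcement learning. arXiv:2506.00797, 2025.

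J. Ding, J. Tang, and G. Jing. Sparse action-dependent policy iteration under coordination structures: Convergence and optimality. In *UAI*, PMLR 337:1423–1447, 2026.

S. Galperti and J. Perego. Games with information constraints: Seeds and spillovers. *Theoretical Economics*, 20:667–711, 2025.

M. R. Garey, R. L. Graham, D. S. Johnson, and D. E. Knuth. Complexity results for bandwidth minimization. *SIAM Journal on Applied Mathematics*, 34(3), 1978.

N. Gupta, J. Z. Hare, J. Milzman, R. Kannan, and V. Prasanna. Action-graph policies: Learning action co-dependencies in multi-agent reinforcement learning. arXiv:2602.17009, 2026.

S. L. Lauritzen and D. Nilsson. Representing and solving decision problems with limited information. *Management Science*, 47(9), 2001.

Y. Liu, G. Jing, and L. Wang. Action-dependent policies for multi-agent linear quadratic regulation. arXiv:2611.24056, 2026.

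## A DEVIATION CODES

Fix a game $f$ and a $G$-policy $\pi$. The *code* of a joint action $x$ is the vector $d$ with $d_i=(x_i-\pi_i(x))\bmod q_i$. Each $d\in\mathcal A$ is the code of exactly one joint action $X_\pi(d)$, which is computed in index order. The outcome of $\pi$ is $X_\pi(0)$.

The set of *deviators* at $x$ is $D_\pi(x)=\{i:x_i\ne\pi_i(x)\}$, the support of the code. In particular, $D_\pi(R_\pi(i,c))\subseteq N_G(i)$.

If $y$ has last deviator $m$, let $y^-$ agree with $y$ before $m$ and follow $\pi$ from $m$ on. Then $D_\pi(y^-)=D_\pi(y)\setminus\{m\}$.

**Lemma A.1.** *$\pi$ is $G$-locally optimal if and only if $f(y)\le f(y^-)$ for every $y$ whose last deviator has all other deviators among its parents.*

*Proof.* These pairs $(y,y^-)$ are exactly the pairs $(R_\pi(m,c,b),R_\pi(m,c))$ with $b\ne\pi_m(c)$. □

Order codes lexicographically, with agent 1 most significant.

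**Lemma A.2.** *Among joint actions $x$ with $x_{N_G(i)}=c$, the rollout $z=R_\pi(i,c)$ has the least code.*

*Proof.* Let $x\ne z$ first differ from $z$ at $m$. Then $m\notin N_G(i)$, so $z_m=\pi_m(z)=\pi_m(x)\ne x_m$. The codes agree before $m$, and at $m$ only the code of $z$ is zero. □

Let $\Phi(\pi)$ be the list of values $f(X_\pi(d))$ in increasing order of $d$. We compare these lists lexicographically as well.

**Lemma A.3.** *Suppose that $(j,c,b)$ violates (1). Let $d^*$ be the code of $R_\pi(j,c)$, and let $\rho$ be $\pi$ with entry $(j,c)$ changed to $b$. Then $X_\rho(d)=X_\pi(d)$ for $d<d^*$, and $X_\rho(d^*)=R_\pi(j,c,b)$. Hence $\Phi(\rho)>\Phi(\pi)$.*

*Proof.* By Lemma A.2, no joint action with code below $d^*$ uses the changed entry. At $R_\pi(j,c,b)$, the code under $\pi$ differs from $d^*$ only in coordinate $j$. Changing the entry makes that coordinate zero, as it is in $d^*$. □

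## B PROOF OF SUFFICIENCY

Assume condition (c), and let $\sigma$ be $H$-locally optimal for $f$. Define

$$K(j)=\{j\}\cup\{u\in\mathrm{Ch}_H(j):u\le k\text{ for some new edge }j\to k\},$$

and let $K(D)=\bigcup_{j\in D}K(j)$. This definition and (c) give three facts.

* **(K1)** If $j\to l$ is new, then $l\in K(j)$.
* **(K2)** $K(j)$ is a clique of $H$. Every $l\in\mathrm{Ch}_H(j)\setminus K(j)$ comes after all of $K(j)$ and satisfies $K(j)\subseteq N_H(l)$.
* **(K3)** $N_G(j)\subseteq N_H(l)$ for every $l\in K(j)$.

For a $G$-policy $\pi$, consider an entry $(l,c)$ with rollout $z=R_\pi(l,c)$. Call the entry *pinned* if $l\notin K(D_\pi(z))$, and call $\sigma_l(z)$ its *prescribed value*. Both notions depend only on $\pi_1,\dots,\pi_{l-1}$. The policy is *faithful* if every pinned entry has its prescribed value.

To *repair* a $G$-policy, process $l=1,\dots,n$ in order and overwrite each pinned entry of agent $l$ with its prescribed value. The result is faithful, so faithful policies exist.

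**Lemma B.1.** *If $\pi$ is faithful, then $D_\sigma(x)\subseteq K(D_\pi(x))$ for every $x\in\mathcal A$.*

*Proof.* Let $l\notin K(D_\pi(x))$ and put $S=\{j<l:l\in K(j)\}$. No agent in $S\cup\{l\}$ deviates from $\pi$ at $x$. Let $c=x_{N_G(l)}$ and $z=R_\pi(l,c)$.

We show by induction on $j$ that $z_j=x_j$ for all $j\in N_H(l)$. This is immediate for $j\in N_G(l)$. Otherwise $z_j=\pi_j(z)$. Also $j\in S$ by (K1), so $x_j=\pi_j(x)$. By (K3) and the induction hypothesis, $x$ and $z$ agree on $N_G(j)$. Hence $z_j=x_j$.

Every $j\in S$ satisfies $\{j\}\cup N_G(j)\subseteq N_H(l)$, so it does not deviate at $z$ either. Nor does $l$. Thus $(l,c)$ is pinned, and

$$x_l=\pi_l(c)=\sigma_l(z)=\sigma_l(x).\qquad\square$$

**Lemma B.2.** *If $\pi$ is faithful but not $G$-locally optimal, then some faithful $\pi'$ has $\Phi(\pi')>\Phi(\pi)$.*

*Proof.* Let $(j,c,b)$ violate (1). Put $z=R_\pi(j,c)$ and $y=R_\pi(j,c,b)$, so that $f(y)>f(z)$. Take $d^*$ and $\rho$ from Lemma A.3, and let $\pi'$ be the repair of $\rho$. Set

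$$D=D_\pi(z)\subseteq N_G(j),\qquad W=K(D),\qquad m=\max(W\cup\{0\}).$$

Let $y^\circ$ agree with $y$ on agents $1,\dots,m$ and follow $\sigma$ afterwards.

*Step 1: every $l\in K(j)\setminus W$ satisfies $W\subseteq N_H(l)$, and hence $l>m$.*

For each $i\in D$, (K3) makes $l$ a child of $i$ in $H$. Since $l\notin K(i)$, (K2) gives $K(i)\subseteq N_H(l)$.

*Step 2: $f(y^\circ)\ge f(y)$.*

We have $D_\pi(y)=D\cup\{j\}$, so Lemma B.1 gives

$$D_\sigma(y)\subseteq W\cup K(j). \tag{3}$$

Any $l\in D_\sigma(y)$ with $l>m$ lies in $K(j)\setminus W$. By Step 1 and (K2), all earlier members of $D_\sigma(y)$ are its parents in $H$. Applying Lemma A.1 to $\sigma$, we can remove these deviators one at a time, last first, without lowering $f$. The result is $y^\circ$.

*Step 3: the repair does not disturb codes below $d^*$.*

We prove two statements by induction on $l$.

* (α) If $R_{\pi'}(l,c')$ has $\pi'$-code below $d^*$, then $\pi'_l(c')=\rho_l(c')=\pi_l(c')$.
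* (β) For all $d<d^*$, the joint actions $X_{\pi'}(d)$ and $X_\pi(d)$ agree on agents $1,\dots,l$.

Assume (β) for $l-1$, which is vacuous when $l=1$. Let $R_{\pi'}(l,c')$ have code $d'<d^*$. Each code below $d^*$ produces the same context of $l$ under both policies. By Lemma A.2, $d'$ is therefore the least code producing $c'$ under both, and $R_\pi(l,c')=X_\pi(d')$.

The two rollouts thus have the same deviators and agree before $l$. So the entry is pinned under both policies or under neither, with the same prescribed value. Moreover $(l,c')\ne(j,c)$ because $d'\ne d^*$, so $\rho_l(c')=\pi_l(c')$. Since $\pi$ is faithful, the repair leaves this value unchanged. This proves (α).

For $d<d^*$, the context of $l$ in $X_{\pi'}(d)$ has rollout code at most $d$ by Lemma A.2. Hence (α) gives (β) for $l$.

*Step 4: $X_{\pi'}(d^*)=y^\circ$.*

Write $x=X_{\pi'}(d^*)$. Then $D_{\pi'}(x)=D$, so $D_\sigma(x)\subseteq W$ by Lemma B.1. In particular $x$ follows $\sigma$ after $m$. It remains to prove $x_l=y_l$ for $l\le m$. Assume that $x$ and $y$ agree before $l$.

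If $l\notin W$, then $l\notin K(j)$ by Step 1. By (3), both $x$ and $y$ follow $\sigma$ at $l$, so they agree there.

If $l\in W$, let $c'$ be the common context of $l$. Since $y=X_\rho(d^*)$, it suffices to show that $\pi'_l(c')=\rho_l(c')$. The code of $R_{\pi'}(l,c')$ is at most $d^*$. If it is smaller, apply (α). If it equals $d^*$, the deviators of this rollout are $D$. As $l\in K(D)$, the entry is not pinned, and the repair leaves it unchanged.

By Step 3, $\Phi(\pi')$ and $\Phi(\pi)$ agree before position $d^*$. At that position, Steps 2 and 4 give $f(y^\circ)\ge f(y)>f(z)$. □

**Proof of Theorem 4.2, (c) ⇒ (a).** Choose a faithful policy $\pi$ that maximizes $\Phi$. It is $G$-locally optimal by Lemma B.2. At its outcome $a$, Lemma B.1 gives $D_\sigma(a)\subseteq K(\varnothing)=\varnothing$. Hence $a$ is the outcome of $\sigma$. □

## C PROOF OF NECESSITY

We first show that small binary examples suffice.

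**Lemma C.1.** *Let $U\subseteq\mathcal N$, and let $g$ be a polymatrix game on $\{0,1\}^U$. There is a polymatrix game $f$ on $\mathcal A$, with the same CG edges, such that for every ADG $F$ the set $O_F(f)$ is $O_{F[U]}(g)$ extended by zeros. The maximizers of $f$ and $g$ correspond in the same way.*

*Proof.* Call an action *regular* if it is 0, or if it is 1 and belongs to an agent in $U$. Let $\varphi$ replace each irregular action by 0. For $L>\max g-\min g$, set

$$f(x)=g(\varphi(x)_U)-L\cdot\#\{i:x_i\text{ is irregular}\}.$$

The claim about maximizers is immediate.

In a locally optimal policy for $f$, all entries are regular, by backward induction on the agent. Indeed, if later agents always act regularly, changing an irregular entry to 0 gains $L$ and loses less than $L$. Agents outside $U$ therefore always play 0, and restricting to regular contexts gives a locally optimal policy for $g$.

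Conversely, extend a locally optimal policy for $g$ by applying $\varphi$ to all inputs and letting agents outside $U$ play 0. Then $\varphi$ maps the rollout for $(c,b)$ to the rollout for $(\varphi(c),\varphi(b))$. The only irregular actions in a rollout are forced ones. Thus (1) for $f$ follows from (1) for $g$ when $i\in U$. When $i\notin U$, a deviation only incurs the penalty. □

**Proof of Theorem 4.2, (b) ⇒ (c).** Suppose that (c) fails. By Lemma C.1, it suffices to find an induced pair of graphs and a binary polymatrix game that has a trap under $H$ and none under $G$. In each game below the maximum is 1, and the trap is the all-zero joint action, of value 0.

*Case 0: some edge $i\to j$ of $G$ is absent from $H$.*

Take $g=3x_ix_j-x_i-x_j$. Under $H$, the Nash equilibrium $(0,0)$ is a trap. Under $G$ there is none, by Theorem 3.2.

Now assume $G\subseteq H$. A *violation* consists of a new edge $j\to k$, a child $u\le k$ of $j$ in $H$, and another agent $w\in\mathrm{Ch}_H(j)\cup N_G(j)$ that is not adjacent to $u$ in $H$. First suppose that some violation has $u=k$.

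*Case 1: $u=k$, and $w=v$ is a child of $j$.*

On $\{j,k,v\}$, the edges of $H$ are $j\to k$ and $j\to v$, while $G$ has at most the edge $j\to v$. Use game (2), with $(j,k,v)$ in the roles of $(1,2,3)$. Section 4.2 gives a trap under $H$, regardless of the order of $k$ and $v$. By Appendix B, the induced graph $G$ refines the empty graph. The only Nash equilibrium is optimal, so there is no trap under $G$.

*Case 2: $u=k$, and $w=i$ is a parent of $j$ in $G$.*

On $\{i,j,k\}$, $H$ is the path $i\to j\to k$, and $G$ has only the edge $i\to j$. Take

$$g=-x_i-3x_j-x_k+5x_ix_j+2x_jx_k-4x_ix_k.$$

| $x_ix_j$ | 00 | 10 | 01 | 11 |
|---|---|---|---|---|
| $x_k=0$ | 0 | −1 | −3 | 1 |
| $x_k=1$ | −1 | −6 | −2 | −2 |

Under $H$, let $i$ and $j$ always play 0, and let $k$ copy $j$. Condition (1) reads $0>-1$ and $-2>-3$ for $k$, then $0>-2$ and $-1>-2$ for $j$, and $0>-1$ for $i$. So the outcome is a trap.

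Under $G$, agent $k$ plays a constant, and $(x_i,x_j)$ must maximize the corresponding row. If $x_k=1$, this gives $(0,0,1)$, from which $k$ would switch. So the outcome is the optimum $(1,1,0)$.

For the remaining cases, suppose that no violation has $u=k$, and take one with $u<k$. Then $j\to u$ is in $G$, since otherwise that edge would give a violation of the excluded kind. The same holds for $j\to w$ if $w$ is a child of $j$. Agent $k$ is adjacent in $H$ to all other members of $\mathrm{Ch}_H(j)\cup N_G(j)$. It is therefore adjacent to $u$, distinct from $w$, and adjacent to $w$.

*Case 3: $u<k$, and $w=v$ is a child of $j$.*

Restrict to $\{j,u,v,k\}$. In both graphs, $u$ observes only $j$, while $v$ observes $j$ and possibly $k$. In $H$, agent $k$ observes $j$ and $u$, and also $v$ if $v<k$. In $G$, it does not observe $j$. Take

$$g=x_u-x_v+5x_ux_v+x_k(3x_j-3x_u-3x_v-1)-4x_j-11(1-x_j)(x_u+x_v).$$

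| $x_ux_vx_k$ | 000 | 100 | 010 | 110 | 001 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| $x_j=0$ | 0 | −10 | −12 | −17 | −1 | −14 | −16 | −24 |
| $x_j=1$ | −4 | −3 | −5 | 1 | −2 | −4 | −6 | −3 |

Under $H$, let $j,u,v$ always play 0. Let $k$ play 1 exactly when $x_j=1$ and its other parents play 0. This policy is locally optimal:

* Agent $k$ follows the sign of the coefficient of $x_k$.
* Agent $u$ compares $0>-10$ and $-2>-3$.
* If $v<k$, agent $v$ compares $0>-12$ and $-2>-5$. If $v>k$, it prefers column 000 to 010, and column 001 to 011, in both rows.
* Agent $j$ compares $0>-2$.

Now let $\pi$ be locally optimal under $G$. When $x_j=0$, the terms of $g$ other than the last sum to a value in $[-5,5]$. Hence the later of $u$ and $v$ plays 0 whenever it sees $x_j=0$. The same argument then applies to the earlier one.

Suppose that $\pi_j=0$. All rollouts of $k$ then have $x_j=0$, and in them the action of $k$ affects neither $x_u$ nor $x_v$. So $k$ always plays 0, and $u$ cannot influence $v$. On seeing $x_j=1$, agent $u$ gains $1+5x_v>0$ by playing 1. Agent $v$, on seeing $x_j=1$ and possibly $x_k=0$, then gains 4 by playing 1. A deviation by $j$ therefore earns $1>0$, a contradiction.

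Hence $\pi_j=1$. Deviating to 0 would earn at least $-1$, so the outcome has value at least $-1$. The only such entry in the row $x_j=1$ is the optimum.

*Case 4: $u<k$, and $w=i$ is a parent of $j$ in $G$.*

Restrict to $\{i,j,u,k\}$. Both graphs induce the path $i\to j\to u$ on the first three agents. In $H$, agent $k$ observes all three. In $G$, it does not observe $j$. Take

$$g=-x_i-8x_j+10x_ix_j-x_u(1+2x_i)+x_k(4x_j+4x_u-4x_i-6).$$

The coefficient of $x_k$ is 2 at $(x_i,x_j,x_u)=(0,1,1)$ and negative elsewhere.

Under $H$, let $i$ and $j$ always play 0, let $u$ copy $j$, and let $k$ play its best response. Condition (1) reads $0>-1$ and $-7>-8$ for $u$, then $0>-7$ and $-1>-2$ for $j$, and $0>-1$ for $i$. So the outcome is a trap.

Now let $\pi$ be locally optimal under $G$. When $x_i=0$, every payoff with $x_j=0$ is at least $-6$, and every payoff with $x_j=1$ is at most $-7$. So $\pi_j(0)=0$. Since $k$ does not observe $j$, none of its rollouts has $(x_i,x_j)=(0,1)$. Thus $k$ always plays 0, and consequently so does $u$. It follows that $\pi_j(1)=1$ and $\pi_i=1$, which gives the optimum $(1,1,0,0)$. □

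## D PROOFS OF THE REMAINING RESULTS

**Proof of Corollary 4.4.**

(i) Start from $F$. While there is a violation relative to $G$, add its missing edge between $u$ and $w$. By induction, each added edge belongs to every refinement of $G$ that contains $F$. After at most $\binom n2$ additions, (c) holds.

(ii) Suppose that $j\to k$ is new. Then (c) gives $j+1\to k$ in $H$, and also $j-1\to k$ if $j>1$. Iterating shows that $j\to k$ is a new edge for every $j\le j_0:=k-w-1$.

Agent $j_0$ therefore has all of $j_0+1,\dots,k$ as children. Apply (c) successively to $j=j_0,\dots,2$, each time with the parent $j-1$. This shows that agent 1 has all of $2,\dots,k$ as children. They are pairwise adjacent by (c) for the new edge $1\to k$.

(iii) Suppose that $H$ refines $G\ne H$, and choose a new edge $j\to k$ with $j$ least. Then $N_G(j)=N_H(j)$, so every other neighbor of $j$ in $H$ is adjacent to $k$. For a fixed pair $j<k$, this has probability $(3/4)^{n-2}$. A union bound finishes the proof. □

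**Proof of Theorem 5.1.**

*Upper bound.* Order the agents to attain $w=\mathrm{bw}(G_c)$. The graph $B_w$ contains every CG edge, and all its parent sets and child sets are cliques. Theorem 3.2 gives (i), and Corollary 4.3 gives (ii).

*Lower bound.* Let $H$ satisfy (i) and (ii).

First, every child set of $H$ is a clique. Otherwise, let $u$ and $v$ be nonadjacent children of $j$, and take

$$g=x_j+4x_ux_v-3x_u-3x_v.$$

The policy in which $j$ plays 0 and both children copy it is locally optimal. Its outcome is not a Nash equilibrium, since $j$ gains by switching alone. The game needs only the CG edge $\{u,v\}$, so its extension in Lemma C.1 contradicts (ii).

Second, if $G_c[U]$ is connected, then only one agent has no parent in $H[U]$. Suppose that $s\ne t$ both have none. On $\{0,1\}^U$, take

$$g=x_s-2\sum_{\{u,v\}\in G_c[U]}|x_u-x_v|.$$

The all-zero action has value 0, the all-one action has value 1, and all others have negative value. Among $H[U]$-policies with all-zero outcome, choose one that maximizes $\Phi$.

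If it were not locally optimal, Lemma A.3 would increase $\Phi$ by changing one entry. The new outcome would be nonzero and have value at least 0, so it would be the all-one action. But that requires changing the entries of both $s$ and $t$. The all-zero action is therefore a trap, and Lemma C.1 contradicts (i).

In particular, the ends of each CG edge are adjacent in $H$.

Let $u_1<\dots<u_r$ be a component of $G_c$. We show by induction on $a$ that $u_a\to u_{a+1}$. Agent $u_{a+1}$ has a parent in the component, and we let $u_b$ be the last one. If $b<a$, then $u_{b+1}$ and $u_{a+1}$ are both children of $u_b$. They are adjacent, which contradicts the choice of $b$.

Now suppose that $u_a\to u_c$ with $a+1<c$. Then $u_{a+1}$ and $u_c$ are both children of $u_a$, so $u_{a+1}\to u_c$. Iterating, a CG edge $\{u_a,u_c\}$ forces $u_c$ to have at least $c-a$ parents. Listing the components one after another therefore gives an order in which the ends of every CG edge are at most the maximum in-degree of $H$ apart. □

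**Proof of Proposition 5.2.** Let $\pi$ be locally optimal with outcome $a$. If $D_\pi(x)$ is a clique, Lemma A.1 removes its members one at a time without lowering $f$, so $f(x)\le f(a)$. Exactly $C(G)$ codes have a clique as their support.

For tightness, fix any $G$-policy $\pi$. Set $f(x)=-|D_\pi(x)|$ if $D_\pi(x)$ is a clique, and $f(x)=n+1-|D_\pi(x)|$ otherwise. In each comparison of Lemma A.1, $D_\pi(y)$ is a clique exactly when $D_\pi(y^-)$ is. Hence $f(y^-)=f(y)+1$, and $\pi$ is locally optimal. Its outcome has value 0, and exactly $C(G)$ joint actions have value at most 0. □

**Proof of Theorem 5.3.** Let $(\Gamma,t)$, with $t\ge1$, be an instance of Independent Set on the vertices $2,\dots,n$. Define

$$f(x)=(2x_1-1)\sum_{v>1}x_v-2\sum_{\{u,v\}\in\Gamma}x_ux_v-\left(t-\tfrac12\right)x_1.$$

Any $a\in S_H(f)$ belongs to $O_G(f)$ for every $G\subseteq H$. We show that $a_1=1$ if and only if $\Gamma$ has an independent set of size $t$.

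Suppose that $a_1=1$. In an $H$-locally optimal policy, every follower answers $x_1=0$ with 0. A deviation by agent 1 thus earns 0, so $f(a)\ge0$. Let $Y$ be the set of followers that play 1 in $a$, and let $e(Y)$ count the edges of $\Gamma$ inside $Y$. By integrality, $|Y|-2e(Y)\ge t$. Deleting one end of each such edge leaves an independent set of size at least $t$.

Suppose instead that $a_1=0$ and that $I$ is an independent set of size $t$. Since $a$ is a Nash equilibrium, $a=0$. Let $G$ consist of the edges $1\to v$ with $v\in I$, and take a $G$-locally optimal policy with outcome $a$. Followers outside $I$ always play 0, so every follower in $I$ answers $x_1=1$ with 1. A deviation by agent 1 then earns $\tfrac12>f(a)$, a contradiction. □
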